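# Secure Rate-Distortion-Perception with Decoder Side Information: The Exact Vector Gaussian Region at Low Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure rate-distortion-perception (RDP) coding, the reconstruction must have the law of the source and must be hidden from an observer of the public message. When side information reaches only the decoder and the shared key is limited, the published inner bounds lack a general converse, even without secrecy. We determine the exact region at low squared-error distortion for every jointly Gaussian source $X\in\mathbb R^d$ and side information $Z$ with positive definite $\mathrm{Cov}(X|Z)$. Let $\lambda$ be the least eigenvalue of this matrix. For $D\le d\lambda/1000$, a log-determinant region describes the whole trade-off among communication rate, key rate, leakage and distortion. Without secrecy, or when the key rate is at least the communication rate, the same region is exact for $D\le d\lambda/7$. The covariance matrices need not commute, and the side information may have any rank. The converse rests on a new Gaussian extremal inequality. A two-dimensional example shows that Gaussian auxiliary variables can be strictly suboptimal at large distortion, so some restriction on $D$ is necessary.

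## I. Introduction

Perceptual compression asks for a reconstruction that is close to the source and is also distributed like it [2]. Under this realism constraint, randomness shared by the encoder and decoder has an operational value. Saldi, Linder and Yüksel [3] and Wagner [4] determined its trade-off with the communication rate. The scalar Gaussian case is treated in [4], [5], and the vector Gaussian case was settled recently [6], [7]. None of these results involves side information.

Åhlgren and Günlü [1] added the requirement that the public message reveal nothing about the reconstruction. The common randomness then acts as a secret key. A related privacy criterion, without realism, appears in [11]. For a noiseless link, [1] gives the exact region when side information is absent or is known at both terminals.

The remaining case is that of Wyner and Ziv [8], in which only the decoder has side information. Here [1] gives an inner bound and evaluates it on a scalar Gaussian family. Without secrecy, Hamdi, Wagner and Gündüz [9], [10] give an inner bound. They prove it tight when common randomness is plentiful, and when the source and side information are independent given a common part. We know of no published matching converse for correlated Gaussian side information when common randomness is scarce.

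The obstacle is that side information both describes the source and supplies randomness for the output. The key cost involves $h(Y^n|M)-h(Z^n|M)$, where $M$ consists of the message and the key. The Wyner–Ziv converse conditions on the side information at all other times. A decoder may build $Y_i$ from exactly those symbols, so this conditioning can remove the entropy that one needs to count. The same difficulty blocks the subadditivity step used in proofs of Gaussian optimality such as [17].

We instead follow a continuum of auxiliary receivers that runs from $Z^n$ to $X^n$. Output entropy in excess of that of a linear decoder forces $Y^n-JZ^n$ to fluctuate, where $J$ is the linear decoder's gain. An auxiliary receiver can average out this fluctuation and so estimate the source better. By the I-MMSE relation, that improvement must have been paid for in communication rate. We show that at low distortion the payment is at least the gain in key rate. Auxiliary receivers [15] and I-MMSE converses [12], [14] are established ideas; the comparison just described is the new step.

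### A. Main Contributions

- We characterize the secure RDP region with decoder-only side information for every jointly Gaussian pair with $\lambda>0$, at all communication, key and leakage rates, when $D\le d\lambda/1000$.
- We extend the range to $D\le d\lambda/7$ when the effective key rate is at least the communication rate. This covers the non-secure problem of [10] at every common randomness rate.
- We prove the underlying extremal inequality in every dimension, with constants that depend neither on the dimension nor on any condition number.
- We show by example that the characterization fails without a restriction on $D$.

For comparison, $D\le d\lambda$ is the range in which classical reverse water-filling describes every component. Our constants are not optimized, and we do not determine the region above the thresholds.

### B. Paper Outline

Section II defines the model. Section III states the characterization and derives it from the extremal inequality, which is proved in Section IV. Section V contains the example, and Section VI concludes. The appendices prove achievability and a lemma on Gaussian couplings.

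### C. Notation

Logarithms are natural, $h$ is differential entropy, and $D_{\rm KL}$ is relative entropy. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. For numbers $a_i$, we put $\mathbf a=\mathrm{diag}(a_i)$ and $a_*=\max_i a_i$.

## II. System Model and Definitions

Let $(X^n,Z^n)$ be i.i.d. copies of a centered jointly Gaussian pair, with $X\sim Q_X=\mathcal N(0,\Sigma)$ in $\mathbb R^d$. We assume that $\Sigma_{X|Z}=\mathrm{Cov}(X|Z)$ has least eigenvalue $\lambda>0$.

A code has a key $C$, uniform on a finite set $\mathcal C$ and independent of $(X^n,Z^n)$. The encoder $P_{S|X^nC}$ sends a message in a finite set $\mathcal S$, and the decoder is $P_{Y^n|SCZ^n}$. The eavesdropper sees only $S$.

**Definition 1.** A nonnegative tuple $(R,R_0,L,D)$ is *achievable* if, for every $\epsilon>0$, some code with $\log|\mathcal S|\le n(R+\epsilon)$ and $\log|\mathcal C|\le n(R_0+\epsilon)$ satisfies

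$$
\begin{aligned}
\|P_{Y^n}-Q_X^n\|_{\rm TV}&\le\epsilon &&\text{(realism)},\\
\tfrac1n\mathbb E|X^n-Y^n|^2&\le D+\epsilon &&\text{(distortion)},\\
I(Y^n;S)&\le nL+\epsilon &&\text{(leakage)}.
\end{aligned}
$$

The closure of the set of these tuples is $\mathcal R$. ◊

The case $L=0$ is the strong secrecy of [1], and $L\ge R$ is the non-secure problem of [10]. We call

$$K=R_0+\min\{R,L\}$$

the *effective key rate*.

We may assume that

$$Z=HX+N,\qquad N\sim\mathcal N(0,I_d),\qquad H^\top H=\Sigma_{X|Z}^{-1}-\Sigma^{-1},\tag{1}$$

where $N$ is independent of $X$ and the $d\times d$ matrix $H$ may be singular. Indeed, the sufficient statistic $\mathbb E[X|Z]$ has the same joint law with $X$ in the original model and in (1). The decoder can therefore simulate either observation from the other. Note that $\Sigma\succeq\lambda I$ and $H^\top H\preceq I/\lambda$.

**Definition 2.** The region $\mathcal G$ consists of the triples $(R,K,D)$ for which there are $d\times d$ matrices $A$, $J$ and $\Omega\succ0$, with $J$ invertible, such that

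$$
\begin{aligned}
\Sigma&=(A+JH)\Sigma(A+JH)^\top+JJ^\top+\Omega,\\
R&\ge\frac12\log\frac{\det(\Omega+A\Sigma_{X|Z}A^\top)}{\det\Omega},\\
K&\ge\frac12\log\frac{\det\Sigma_{X|Z}}{\det(JJ^\top)},\\
D&\ge2\,\mathrm{tr}\big[(I-A-JH)\Sigma\big].
\end{aligned}\tag{2}
$$

◊

To interpret (2), let $U$ be $AX$ plus independent $\mathcal N(0,\Omega)$ noise, and put $Y=U+JZ$. The first line says that $Y\sim Q_X$. The other right-hand sides are $I(U;X|Z)$, $I(U;Y)-I(U;Z)$ and $\mathbb E|X-Y|^2$.

## III. The Exact Secure RDP Region

**Theorem 1.** *Suppose that either*

1. *$D\le d\lambda/1000$, or*
2. *$D\le d\lambda/7$ and $K\ge R$.*

*Then $(R,R_0,L,D)\in\mathcal R$ if and only if $(R,K,D)\in\mathcal G$. Each such tuple is achievable with $Y^n\sim Q_X^n$ exactly and $I(Y^n;S)\le nL$.*

The inner bound in the April 2026 version of [1, Theorem 4] also requires $R+R_0\ge I(U;Y|Z)$. This quantity is infinite for the schemes in (2), so we need the following lemma. It adapts the scheme of [10, Theorem 14] to secrecy and is proved in Appendix A.

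**Lemma 1.** *Let $U-X-Z$ be a Markov chain and let $Y=f(U,Z)\sim Q_X$, with $I(U;X)$ and $I(U;Y)$ finite. If*

$$R\ge I(U;X|Z),\qquad K\ge I(U;Y)-I(U;Z),\qquad D\ge\mathbb E|X-Y|^2,$$

*then $(R,R_0,L,D)$ is achievable with $Y^n\sim Q_X^n$ and $I(Y^n;S)\le nL$.*

The rest of this section proves the converse.

### A. An Extremal Inequality

Let $\alpha>0$ and $\beta,\sigma\ge0$ satisfy $\max\{\alpha,\beta\}\sigma^2<1/4$. Let $b$ be the unique root in $[0,\sqrt\beta]$ of

$$b\Big(b+\frac{\alpha\sigma}{1-b\sigma}\Big)=\beta,$$

and define

$$j=b+\frac{\alpha\sigma}{1-b\sigma},\qquad\gamma=\frac{\alpha}{(1-b\sigma)^2},\qquad g=\sigma^2\gamma,\qquad k=\frac{\gamma}{1-g}.\tag{3}$$

These are continuous in $(\alpha,\beta,\sigma)$, with $\alpha\le\gamma<4\alpha$, $g<1$ and $j\ge\sqrt\beta$. Substitution gives

$$jb=\beta,\qquad j-b=\sqrt{\alpha g},\qquad(1-j\sigma)k=\sqrt{\alpha\gamma},\tag{4}$$

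and hence

$$k-j^2(1+\sigma^2k)=\sqrt{\alpha\gamma}-\beta,\qquad(1-j\sigma)^2k+j^2=\alpha+2\beta-b^2.\tag{5}$$

A subscript $i$ denotes evaluation at $\sigma=\sigma_i$. Terms multiplied by $\beta$ are omitted when $\beta=0$.

**Theorem 2.** *Let $\alpha>0$ and $\beta,\sigma_1,\dots,\sigma_m\ge0$ satisfy $\max\{\alpha,\beta\}\sigma_*^2<1/4$. Assume that $\beta\le2\alpha$ or $\beta\sigma_*^2\le1/625$. Let $X,Y\in\mathbb R^m$ have bounded densities and finite second moments. Let $Z=\boldsymbol\sigma X+N$, with $N$ standard Gaussian and independent of $X$, and let $X-Z-Y$ be a Markov chain. Then*

$$
\begin{aligned}
&\alpha h(X|Z)+\beta[h(Y)-h(Z)]-\tfrac12\mathbb E|X-Y|^2\\
&\qquad\le\sum_{i=1}^m\Big[\frac\alpha2\log(2\pi e\gamma_i)+\beta\log j_i-\frac{\alpha+2\beta-b_i^2}{2}\Big].
\end{aligned}\tag{6}
$$

By (5), equality holds for independent $X_i\sim\mathcal N(0,k_i)$ and $Y_i=j_iZ_i$. The proof is in Section IV.

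### B. Outer Bounds and Matching Gaussian Schemes

For a matrix $W\succ0$, take a singular value decomposition $HW^{-1/2}=V_1\boldsymbol\sigma V_2^\top$. Call $(\alpha,\beta,W)$ *admissible* if $\alpha,\beta,\sigma_1,\dots,\sigma_d$ meet the conditions of Theorem 2. Define

$$
\begin{aligned}
R^\star&=\tfrac12\log\det(\Sigma_{X|Z}W)-\tfrac12\textstyle\sum_i\log\gamma_i,\\
K^\star&=\tfrac12\log\det(\Sigma_{X|Z}W^{-1})-\textstyle\sum_i\log j_i,\\
D^\star&=\textstyle\sum_i(\alpha+2\beta-b_i^2)-\mathrm{tr}[\Sigma(W+W^{-1}-2I)].
\end{aligned}\tag{7}
$$

We use the coordinates

$$\tilde X=V_2^\top W^{1/2}X,\qquad\tilde Y=V_2^\top W^{-1/2}Y,\qquad\tilde Z=V_1^\top Z.$$

Then $\tilde Z$ is $\boldsymbol\sigma\tilde X$ plus standard Gaussian noise. If $X$ and $Y$ both have law $Q_X$, then

$$\mathbb E|\tilde X-\tilde Y|^2=\mathbb E|X-Y|^2+\mathrm{tr}[\Sigma(W+W^{-1}-2I)].\tag{8}$$

**Lemma 2.** *For every admissible triple, each tuple in $\mathcal R$ satisfies*

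$$D\ge D^\star+2\alpha(R^\star-R)+2\beta(K^\star-K).\tag{9}$$

*Proof.* Take a code as in Definition 1. Using a maximal coupling, pass $Y^n$ through a kernel that changes it with probability at most $\epsilon$ and makes its law exactly $Q_X^n$. The leakage does not increase. By Cauchy–Schwarz, the distortion increases by at most $4(\epsilon\,\mathbb E|X|^4)^{1/2}$.

For $M=(S,C)$ we have

$$I(X^n;M|Z^n)\le n(R+\epsilon),\qquad I(Y^n;M)\le I(Y^n;S)+\log|\mathcal C|\le n(K+2\epsilon).$$

Since $\det\mathrm{Cov}(Z)=\det\Sigma/\det\Sigma_{X|Z}$, it follows that

$$
\begin{aligned}
\tfrac1nh(\tilde X^n|\tilde Z^n,M)&\ge\tfrac12\log\det(2\pi e\Sigma_{X|Z}W)-R-\epsilon,\\
\tfrac1n[h(\tilde Y^n|M)-h(\tilde Z^n|M)]&\ge\tfrac12\log\det(\Sigma_{X|Z}W^{-1})-K-2\epsilon.
\end{aligned}
$$

Condition on a value of $M$ with positive probability. The densities of $\tilde X^n$ and $\tilde Y^n$ are then bounded by multiples of Gaussian densities. The noise remains standard and independent of the source, and $\tilde X^n-\tilde Z^n-\tilde Y^n$ is a Markov chain.

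Apply Theorem 2 with $m=nd$, average over $M$, and use (8). Letting $\epsilon\to0$ gives (9), which passes to the closure. ∎

Define

$$\mathcal E=V_2\,\mathrm{diag}(\sqrt{\alpha\gamma_i}-\beta)\,V_2^\top.$$

This is a matrix function of $W^{-1/2}H^\top HW^{-1/2}$, so it is continuous in $(\alpha,\beta,W)$.

**Lemma 3.** *Let $(\alpha,\beta,W)$ be admissible, with $\alpha<\lambda/5$, $\frac45I\preceq W\preceq\frac54I$ and $K^\star<\infty$. Suppose that*

$$W\Sigma W=\Sigma+W^{1/2}\mathcal EW^{1/2}.\tag{10}$$

*Then $(R^\star,K^\star,D^\star)\in\mathcal G$ and $D^\star\ge\frac45d\max\{\alpha,\beta\}$. If $\beta=2\alpha$, then also $K^\star\le R^\star$.*

*Proof.* We have $\boldsymbol\gamma\prec\frac45\lambda I\preceq\mathrm{Cov}(\tilde X|\tilde Z)$. Taking inverses and subtracting $\boldsymbol\sigma^2$ gives $\mathbf k\prec\mathrm{Cov}(\tilde X)$. We can thus write $\tilde X=\tilde U+X'$, where $\tilde U\sim\mathcal N(0,\Sigma_U)$, $X'\sim\mathcal N(0,\mathbf k)$ and $N$ are independent, and $\Sigma_U\succ0$. Put

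$$\tilde Y=\tilde U+\mathbf j(\tilde Z-\boldsymbol\sigma\tilde U).\tag{11}$$

By (5), $\mathrm{Cov}(\tilde X)-\mathrm{Cov}(\tilde Y)=V_2^\top\mathcal EV_2$. Equation (10) therefore says that $Y\sim Q_X$.

The matrices $\mathbf j$ and $I-\mathbf j\boldsymbol\sigma$ are invertible. Hence (11) has the form $Y=U+JZ$ of Definition 2, with $U$ an invertible linear image of $\tilde U$. Since $\mathrm{Cov}(\tilde X|U,Z)=\boldsymbol\gamma$, its two rates are $R^\star$ and $K^\star$. By (5) and (8), its distortion is $D^\star$. Moreover,

$$D^\star\ge\mathrm{tr}\,\mathrm{Cov}(X|U,Z)\ge\alpha\,\mathrm{tr}\,W^{-1},\qquad D^\star\ge\mathrm{tr}\,\mathrm{Cov}(Y|U,X)\ge\beta\,\mathrm{tr}\,W.$$

If $\beta=2\alpha$, then (5) gives $\mathrm{Cov}(\tilde Y|U)\succeq\mathrm{Cov}(\tilde X|U)$. Both $\tilde X$ and $\tilde Y$ equal $\tilde U$ plus independent Gaussian noise. Thus $K^\star-R^\star=I(U;Y)-I(U;X)\le0$. ∎

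### C. Proof of Theorem 1

Achievability follows from Lemma 1. For the converse, we choose $(\alpha,\beta,W)$ by a fixed-point argument.

In case 1, set $a=\lambda/790$ and $\beta=\theta a$. In case 2, set $a=0.19\lambda$ and $\beta=\theta\min\{2\alpha,a\}$. Consider the compact convex set

$$\alpha\in[a_0,a],\qquad\theta\in[0,1],\qquad\tfrac45I\preceq W\preceq\tfrac54I.$$

On this set $\sigma_*^2\le5/(4\lambda)$, so every triple is admissible. Since $\gamma_i<4\alpha$, we can choose $a_0\in(0,a)$ so small that $R^\star>R$ whenever $\alpha=a_0$.

Define a continuous map as follows. Send $\alpha$ to the point of $[a_0,a]$ nearest to $\alpha+R^\star-R$. Send $\theta$ to the point of $[0,1]$ nearest to $\theta+e^{-K}-e^{-K^\star}$. With $P$ denoting the right-hand side of (10), send $W$ to

$$W'=\Sigma^{-1/2}(\Sigma^{1/2}P\Sigma^{1/2})^{1/2}\Sigma^{-1/2},$$

which solves $W'\Sigma W'=P$.

From $-aI\preceq\mathcal E\preceq2aI$ we get $0.76\Sigma\preceq P\preceq1.48\Sigma$. Operator monotonicity of the square root then gives $\frac45I\preceq W'\preceq\frac54I$. By Brouwer's theorem the map has a fixed point. At this point (10) holds, and

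$$
\begin{gathered}
R^\star\ge R,\qquad R^\star>R\Rightarrow\alpha=a,\\
K^\star>K\Rightarrow\theta=1,\qquad K^\star<K\Rightarrow\beta=0.
\end{gathered}\tag{12}
$$

In particular $K^\star<\infty$, since either $K^\star\le K$ or $\beta>0$.

Now let $(R,R_0,L,D)\in\mathcal R$. By (12), the last two terms of (9) are nonnegative. Lemmas 2 and 3 give

$$D\ge D^\star\ge\tfrac45d\max\{\alpha,\beta\}.$$

In both cases $D<\frac45da$, so $\alpha<a$ and $\beta<a$. Hence $R^\star=R$.

If $\theta<1$, then $K^\star\le K$. If $\theta=1$, we must be in case 2 with $\beta=2\alpha$, and then $K^\star\le R^\star=R\le K$. Thus $(R,K,D)$ is coordinatewise at least $(R^\star,K^\star,D^\star)\in\mathcal G$. ∎

**Remark 1.** With $\hat X=\mathbb E[\tilde X|U,Z]$, the optimal decoder (11) is $\tilde Y=\hat X+\mathbf b(\tilde Z-\boldsymbol\sigma\hat X)$. It supplies the variance needed for realism from its estimate of the side-information noise. The Gaussian family in [1] adds independent noise instead.

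**Corollary 1.** *Fix the law of $(X,Z)$. As $R,K\to\infty$ in any manner, the least achievable distortion is*

$$(1+o(1))\,d\,(\det\Sigma_{X|Z})^{1/d}\big(e^{-2R/d}+e^{-2K/d}\big).$$

*Proof.* Use the fixed point of case 1. Equations (7) and (12), with $\gamma_i\ge\alpha$ and $j_i^2\ge\beta$, show that $\delta=\alpha+\beta\to0$. Eventually $R^\star=R$ and $K^\star\le K$, so the least distortion is $D^\star$.

By (10), $W=I+O(\delta)$. By (3) and (4), $\gamma_i=\alpha+o(\delta)$, and both $j_i^2$ and $b_i^2$ equal $\beta+o(\delta)$. Hence $D^\star=d\delta+o(\delta)$ and

$$(\det\Sigma_{X|Z})^{1/d}\big(e^{-2R/d}+e^{-2K^\star/d}\big)=\delta+o(\delta).$$

If $K>K^\star$, then $\beta=0$ and the second exponential is $o(\delta)$. We may therefore replace $K^\star$ by $K$. ∎

## IV. Proof of the Extremal Inequality

We use two published facts.

* **I-MMSE** [12], [13]. Let $\Xi_i=r_iX_i+\sqrt{r_i}\,\zeta_i$, with $\zeta$ standard Gaussian and independent of a square-integrable $X$. Put $\hat X=\mathbb E[X|\Xi]$ and $\Gamma=\mathrm{Cov}(X|\Xi)$. Then $\partial I(X;\Xi)/\partial r_i=\frac12\mathbb E\Gamma_{ii}$ and $\partial\hat X_i/\partial\Xi_l=\Gamma_{il}$.
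* **Talagrand's inequality** [16]. Every law $P$ on $\mathbb R^m$ has a coupling with $\mathcal N(0,I)$ whose mean squared distance is at most $2D_{\rm KL}(P\|\mathcal N(0,I))$.

### A. An Interpolation Identity

Let $N'$ be standard Gaussian and independent of $(X,N,Y)$. For $q\in(0,1]^m$, define

$$\tau_i=\frac{1-q_i}{q_i\gamma_i},\qquad r_i=\sigma_i^2+\tau_i,\qquad s_i=\frac{\sigma_i^2}{r_i}=\frac{g_iq_i}{1-q_i+g_iq_i},$$

with $s_i=0$ if $\sigma_i=0$. The auxiliary receiver observes

$$\Xi_i=\sigma_iZ_i+\tau_iX_i+\sqrt{\tau_i}N_i'=r_iX_i+\sqrt{r_i}\,\zeta_i,$$

where $\zeta_i=\sqrt{s_i}N_i+\sqrt{1-s_i}N_i'$.

The variables $N_i^\perp=N_i-\sqrt{s_i}\zeta_i$ are independent of each other and of $(X,\zeta)$, with variances $1-s_i$. Also, $Z-N^\perp$ is a function of $\Xi$. Therefore $X-\Xi-(Z,Y)$ is a Markov chain, as is $\Xi-Z-Y$.

Put $c_i=q_i\sqrt{\gamma_i/\alpha}$ and

$$
\begin{aligned}
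U_i&=Y_i-j_iZ_i,&v_i&=(\hat X_i-q_i\gamma_i\Xi_i)/c_i,\\
B_i(q)&=\mathbb E(U_i-v_i)^2,\qquad&\chi_i&=\mathbb E(X_i-Y_i+b_iN_i)^2-\alpha.
\end{aligned}
$$

Consider the linear estimator $\check X_i=q_i\gamma_i\Xi_i+c_iU_i$. By (3) and (4),

$$X_i-\check X_i=c_i(X_i-Y_i+b_iN_i)-q_i\gamma_i\sqrt{\tau_i}N_i'.$$

Its mean squared error is therefore $q_i\gamma_i+c_i^2\chi_i$. Since $\hat X=\mathbb E[X|\Xi,Z,Y]$ and $\check X_i-\hat X_i=c_i(U_i-v_i)$, orthogonality gives

$$\mathbb E\Gamma_{ii}=q_i\gamma_i+c_i^2(\chi_i-B_i).$$

Define $\Phi(q)=2h(X|\Xi)-\sum_i\log(2\pi eq_i\gamma_i)$. The I-MMSE relation yields

$$\frac{\partial\Phi}{\partial q_i}=\frac{\mathbb E\Gamma_{ii}}{q_i^2\gamma_i}-\frac1{q_i}=\frac{\chi_i-B_i(q)}{\alpha}.\tag{13}$$

At $q=\mathbf 1=(1,\dots,1)$ we have $h(X|\Xi)=h(X|Z)$. For $q\in(0,1)^m$, the estimator $\Xi_i/r_i$ has error variance at most $1/\tau_i$. Hence $\Phi(q)\le-\sum_i\log(1-q_i)$, and

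$$\limsup_{q\to0}\Phi(q)\le0.\tag{14}$$

Set

$$
\begin{aligned}
\mathcal L_1&=\alpha\Phi(\mathbf 1)-\textstyle\sum_i\chi_i,\\
\mathcal L_2&=2\beta\big[h(Y)-h(Z)-\textstyle\sum_i\log j_i\big]-2\textstyle\sum_ib_i\mathbb E[U_iN_i].
\end{aligned}
$$

Expanding $\chi_i$ gives

$$\chi_i+2b_i\mathbb E[U_iN_i]=\mathbb E(X_i-Y_i)^2-(\alpha+2\beta-b_i^2).$$

Thus (6) is equivalent to

$$\mathcal L_1+\mathcal L_2\le0.\tag{15}$$

Since $B_i\ge0$, equations (13) and (14) give $\mathcal L_1\le0$. This settles $\beta=0$, so assume $\beta>0$.

### B. The Case $\beta\le2\alpha$

Fix $q\in(0,1)^m$. Since $v_i$ is a function of $\Xi$, we have $\mathbb E\,\mathrm{Var}(U_i|\Xi)\le B_i$. Also, $Z-\mathbb E[Z|\Xi]=N^\perp$ and $\mathbb E[U_iN_i^\perp]=(1-s_i)\mathbb E[U_iN_i]$. Hence

$$\mathbb E\,\mathrm{Var}(Y_i|\Xi)\le(1-s_i)\big(j_i^2+2j_i\mathbb E[U_iN_i]\big)+B_i.$$

Data processing gives $h(Y)-h(Z)\le h(Y|\Xi)-h(Z|\Xi)$. The Gaussian entropy bound and $\log(1+x)\le x$ now give

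$$\mathcal L_2\le\sum_i\frac{\beta}{j_i^2}\,\frac{B_i(q)}{1-s_i}.\tag{16}$$

Regard $s_i$ as a function of $q_i$, and let $\omega_i=\int_0^1(1-s_i)\,dq_i$. Define a path $q(u)$, $0<u\le1$, by

$$\int_0^{q_i(u)}(1-s_i)\,dq_i=u\,\omega_i.$$

Integrating (13) along this path and using (14), we obtain

$$\mathcal L_1\le-\int_0^1\sum_i\omega_i\frac{B_i(q(u))}{1-s_i}\,du.$$

In view of (16), it remains to show that $x_i=\beta/j_i^2$ is at most $\omega_i$.

If $g_i=0$, both equal $1$. Otherwise, drop the subscript and note that $s^2=gq^2s'$ and $s(1)=1$. Cauchy–Schwarz and integration by parts give

$$(1-\omega)^2=\Big(\int_0^1s\,dq\Big)^2\le\int_0^1gq\,dq\int_0^1qs'\,dq=\frac{g\omega}{2}.$$

On the other hand, (4) gives $(1-x)^2/x=\alpha g/\beta\ge g/2$. The function $(1-x)^2/x$ is strictly decreasing on $(0,1]$, so $x\le\omega$. This proves (15).

### C. The Case $\beta>2\alpha$

Here $\beta\sigma_*^2\le1/625$, while $\alpha$ may be arbitrarily small. We need a better lower bound on $B_i$. From (3) and (4),

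$$24\sqrt{\beta g_*}\le\sqrt\alpha,\qquad g_*\le\tfrac1{1152},\qquad j_*^2\le1.05\,\beta.\tag{17}$$

*Step 1: Approximate the output by a Gaussian.* Let $Y^\circ=\mathbf j^{-1}(Y-\mathbb E[Y|X])$. Since $I(X;Y)\le I(X;Z)<\infty$, the divergence

$$\mathcal D=\mathbb E\,D_{\rm KL}\big(P_{Y^\circ|X}\,\|\,\mathcal N(0,I)\big)$$

is finite. Apply Talagrand's inequality conditionally on $X$. We obtain $Y^\circ=G+F$, where $G$ is standard Gaussian and independent of $X$, and $\mathbb E|F|^2\le2\mathcal D$. We take $N'$ independent of $(X,N,Y,G)$.

Put $e_i=\mathbb E(Y_i^\circ-N_i)^2$ and $\eta_i=\mathbb E(G_i-N_i)^2$. Then

$$U_i-\mathbb E[U_i|X]=j_i(G_i-N_i+F_i),\qquad\eta_i\le\tfrac54e_i+5\,\mathbb EF_i^2.\tag{18}$$

By data processing,

$$2\Big[h(Y)-h(Z)-\sum_i\log j_i\Big]\le2[h(Y^\circ|X)-h(N)]=\mathbb E|Y^\circ|^2-m-2\mathcal D.$$

Since $\mathbb E(Y_i^\circ)^2-1=e_i+2\mathbb E[U_iN_i]/j_i$, it follows that

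$$\mathcal L_2\le\beta\sum_ie_i-\beta\,\mathbb E|F|^2.\tag{19}$$

*Step 2: Separate the Hermite degrees.* Let $w_i=1/(1+g_i)$ and take $q_i=tw_i$, with $0<t<1$. On this path

$$s_i=\frac{g_it}{1+g_i-(1-g_i)t}\le\frac12,\qquad\int_0^1s_i^2\,dt\le\frac{g_i}2,\tag{20}$$

and $s_i$ increases with $g_i$.

Expand functions of $(X,\zeta)$ in the orthonormal Hermite polynomials $\mathrm{He}_\kappa(\zeta)$, with coefficients depending on $X$. Write

$$\mathbb E[\,\cdot\,|X,\zeta]=\mathbb E[\,\cdot\,|X]+\mathsf P_1+\mathsf P_2,$$

where $\mathsf P_1$ projects onto degree one and $\mathsf P_2$ onto degrees at least two. If $N'$ is independent of $(f,X,N)$, Mehler's formula gives

$$\mathbb E[f\,\mathrm{He}_\kappa(\zeta)|X]=s^{\kappa/2}\,\mathbb E[f\,\mathrm{He}_\kappa(N)|X],\qquad s^\kappa=\prod_ls_l^{\kappa_l}.\tag{21}$$

In particular,

$$\|\mathsf P_1F_i\|_2^2+2\|\mathsf P_2F_i\|_2^2\le\tfrac12\mathbb EF_i^2.\tag{22}$$

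Lemma 4 in Appendix B, applied conditionally on $X$, gives

$$\sum_i\|\mathsf P_2G_i\|_2^2\le4s_*\sum_ls_l\eta_l.\tag{23}$$

Let $O=\mathbb E[GN^\top|X]$. Given $X$, both $G$ and $N$ are standard Gaussian, so $\|O\|_{\rm op}\le1$. Define

$$\phi_i=j_i\mathsf P_1(G_i-N_i)=j_i\sum_l(O-I)_{il}\sqrt{s_l}\,\zeta_l.$$

Since $v_i$ is a function of $(X,\zeta)$, orthogonality gives

$$B_i\ge j_i^2e_i-\|\mathsf P_1U_i\|_2^2-\|\mathsf P_2U_i\|_2^2+\|\mathsf P_1U_i-\mathsf P_1v_i\|_2^2.$$

Bound the last term by $\|f\|_2^2\ge2\mathbb E[\phi_if]-\|\phi_i\|_2^2$. By (18), $\mathsf P_1U_i-\phi_i=j_i\mathsf P_1F_i$ and $\mathsf P_2U_i=j_i\mathsf P_2(G_i+F_i)$. Together with (22), this yields

$$B_i\ge j_i^2\Big(e_i-\tfrac12\mathbb EF_i^2-2\|\mathsf P_2G_i\|_2^2\Big)-2\,\mathbb E[\phi_iv_i].\tag{24}$$

*Step 3: Bound the cross term.* Let $\Delta$ be the symmetric matrix defined by

$$(I+\Delta)_{il}=\frac{\Gamma_{il}}{\sqrt{q_i\gamma_iq_l\gamma_l}}.$$

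Gaussian integration by parts in $\zeta$, given $X$, shows that

$$\mathbb E[\zeta_lv_i|X]=c_i^{-1}\sqrt{r_l}\sqrt{q_i\gamma_iq_l\gamma_l}\;\mathbb E[\Delta_{il}|X].$$

Using $\sqrt{s_lr_l}=\sigma_l$, we get

$$2\sum_iw_i\mathbb E[\phi_iv_i]=\frac\alpha2\,\mathbb E\,\mathrm{tr}(\Lambda\Delta),\tag{25}$$

where $\Lambda$ is the symmetric part of $4\alpha^{-1/2}\,\mathbf j\,\mathbf w^{1/2}(O-I)(\mathbf w\mathbf g)^{1/2}$.

By (17), $\|\Lambda\|_{\rm op}\le8j_*\sqrt{g_*/\alpha}\le1/2$. The $l$th column of $O-I$ has squared norm at most $2-2O_{ll}$, whose mean is $\eta_l$. Therefore

$$\frac\alpha2\,\mathbb E\|\Lambda\|_F^2\le8j_*^2\sum_lg_l\eta_l.\tag{26}$$

The matrix $(I-\Lambda)(I+\Delta)$ has positive eigenvalues, so its log-determinant is at most its trace minus $m$. Since $-\log(1-x)-x\le x^2$ for $|x|\le1/2$, this gives

$$\mathrm{tr}(\Lambda\Delta)\le\|\Lambda\|_F^2+\mathrm{tr}\,\Delta-\log\det(I+\Delta).\tag{27}$$

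Put $\varphi(t)=\Phi(tw)$. By (13), $t\varphi'=\mathbb E\,\mathrm{tr}\,\Delta$. The Gaussian entropy bound gives $\varphi\le\mathbb E\log\det(I+\Delta)$. Hence

$$0\le\mathbb E[\mathrm{tr}\,\Delta-\log\det(I+\Delta)]\le t\varphi'-\varphi\le\varphi'-\varphi/t.\tag{28}$$

*Step 4: Integrate.* By (13), $\alpha\varphi'=\sum_iw_i(\chi_i-B_i)$. Inserting (23)–(28) gives

$$\frac{\alpha}{2t}(t\varphi)'\le\sum_iw_i(\chi_i-j_i^2e_i)+j_*^2\Big[\tfrac12\mathbb E|F|^2+8\sum_l(s_*s_l+g_l)\eta_l\Big].$$

Multiply by $2t$ and integrate over $(0,1)$, using (14) at the lower end. By (20) and Cauchy–Schwarz, $\int_0^12t\,s_*s_l\,dt\le\sqrt{g_*g_l}$. Thus

$$\alpha\Phi(w)\le\sum_iw_i(\chi_i-j_i^2e_i)+j_*^2\Big[\tfrac12\mathbb E|F|^2+16\sum_l\sqrt{g_*g_l}\,\eta_l\Big].$$

On the segment from $w$ to $\mathbf 1$ we use only $B_i\ge0$, which gives

$$\alpha[\Phi(\mathbf 1)-\Phi(w)]\le\sum_i(1-w_i)\chi_i.$$

Add these two bounds and (19). Using $1-w_i\le g_i$ and (18), we obtain

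$$
\begin{aligned}
\mathcal L_1+\mathcal L_2\le{}&-\sum_i\big(j_i^2-\beta-21j_*^2\sqrt{g_*g_i}\big)e_i\\
&-\big[\beta-j_*^2(\tfrac12+80g_*)\big]\,\mathbb E|F|^2.
\end{aligned}
$$

By (4) and (17),

$$j_i^2-\beta=j_i\sqrt{\alpha g_i}\ge24\beta\sqrt{g_*g_i}\ge21j_*^2\sqrt{g_*g_i},$$

and $j_*^2(\frac12+80g_*)<0.6\beta$. Both terms are nonpositive. This proves (15) and Theorem 2. ∎

## V. Example: Failure at Large Distortion

Let $X=(X_1,\sqrt\nu\,T)$ and $Z=(N_1,T+N_2)$, where $\nu=10^{-3}$ and $X_1,T,N_1,N_2$ are independent standard Gaussians. The side information concerns only the weak component.

**Proposition 1.** *For this source, $(R,R_0,L,D)=(10^{-4},0,0,1.993)$ is achievable, but $(10^{-4},0,1.993)\notin\mathcal G$.*

*Proof.* Whenever $Y\sim Q_X$, the distortion is $2.002-2\mathbb E[X^\top Y]$. Let $U\in\{-1,1\}$ be generated from $X$ with conditional mean $0.01\,\mathrm{sgn}(X_1T)$, and put

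$$Y=\big(UZ_2/\sqrt2,\ \sqrt\nu\,Z_1\big).$$

Then $U$ is independent of $Z$, and $Y\sim Q_X$ is independent of $U$. Also, $I(U;X)\le10^{-4}$ and

$$\mathbb E[X^\top Y]=0.01\sqrt2/\pi>0.0045.$$

Lemma 1 gives the first claim.

Now consider a Gaussian scheme in (2) with $K=0$. Put $\rho^2=\mathrm{Var}(\mathbb E[T|U])$. By convexity,

$$I(U;Y)\le I(U;Z)=-\tfrac12\log(1-\rho^2/2)\le\tfrac12I(U;X).$$

Hence $I(U;X)\le2R$. Each of $X_1$, $T$ and $Y_1$ is standard Gaussian, so its conditional mean given $U$ has variance at most $1-e^{-4R}\le4R$.

Since $X_1$ and $T$ are uncorrelated, $|\mathrm{Cov}(X_1,T|U)|\le4R$. Since $JJ^\top\preceq\Sigma$, we have $|J_{12}|\le1$. Therefore

$$\mathbb E[X_1Y_1]=\mathbb E\big[\mathbb E[X_1|U]\,\mathbb E[Y_1|U]\big]+J_{12}\,\mathrm{Cov}(X_1,T|U)\le8R.$$

Finally, $\mathbb E[X_2Y_2]\le\nu$. At $R=10^{-4}$ the distortion is thus at least $1.9984$. ∎

## VI. Conclusion

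For jointly Gaussian vectors with positive definite conditional covariance, we determined the secure RDP region with decoder-only side information for $D\le d\lambda/1000$. The range extends to $D\le d\lambda/7$ when the effective key rate is at least the communication rate, and in particular without secrecy. In these ranges, Gaussian codebooks with binning and a linear reconstruction rule are asymptotically optimal. At large distortion, a non-Gaussian scheme can do better by using one component to mask another. The best threshold, and the region above it, remain open.

## Appendix A: Proof of Lemma 1

We use the likelihood encoder [19] and the soft covering lemma for general alphabets [18, Section VII]. The lemma concerns a uniformly chosen word from an i.i.d. random codebook, sent through a memoryless channel. If the codebook rate exceeds the mutual information, the expected total variation between the output law and the i.i.d. output law tends to zero.

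Fix $\delta>0$ and let $\ell=\min\{R,L\}$. Draw independent words $U^n(s_1,s_2,c,v)\sim P_U^n$, where the four indices take

$$\lceil e^{n(R-\ell+2\delta)}\rceil,\qquad\lfloor e^{n\ell}\rfloor,\qquad\lceil e^{n(R_0+2\delta)}\rceil,\qquad\lceil e^{n(I(U;Z)-\delta)}\rceil$$

values, respectively. Under the *ideal law*, the indices are independent and uniform, and $(X^n,Z^n,Y^n)$ is generated from the selected word through $P_{XZY|U}^n$.

Averaged over codebooks, the following three quantities tend to zero:

1. The total variation between the law of $(C,X^n)$ and $P_CQ_X^n$. For fixed $c$, the remaining indices have total rate greater than $I(U;X)$.
2. The total variation between the law of $(S_1,Y^n)$ and $P_{S_1}Q_X^n$. For fixed $s_1$, the remaining indices have total rate greater than $I(U;Y)$.
3. The error probability in decoding $V$ from $(S_1,S_2,C,Z^n)$. This index is constant or has rate less than $I(U;Z)$.

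The mean ideal distortion is at most $D$. By Markov's inequality, it is at most $D+\delta$ on a set of codebooks of probability at least $\delta/(D+\delta)$. We can therefore select codebooks with this distortion along which all three quantities vanish.

The actual encoder samples $(S_1,S_2,V)$ from its ideal conditional law given $(X^n,C)$, and sends $S=(S_1,S_2)$. The decoder estimates $V$ and applies $f$ symbol by symbol. By items 1 and 3 and the chain $U-X-Z$, the actual and ideal laws of $(S,X^n,Y^n)$ differ by $o(1)$ in total variation.

The decoder finally applies a maximal coupling to $Q_X^n$, conditionally on $S_1$. By item 2, this changes its output with probability $o(1)$. The new output has law $Q_X^n$ and is independent of $S_1$. Hence

$$I(Y^n;S)=I(Y^n;S_2|S_1)\le n\ell\le nL.$$

The final pair $(X^n,Y^n)$ can be coupled to the ideal pair so that they agree with probability $1-o(1)$. Its marginals are both $Q_X^n$, so its per-letter distortion has a bounded second moment. By Cauchy–Schwarz, its mean distortion is at most $D+\delta+o(1)$. Since $\delta$ is arbitrary, the lemma follows. ∎

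## Appendix B: A Lemma on Gaussian Couplings

**Lemma 4.** *Let $G$ and $N$ be arbitrarily coupled standard Gaussian vectors. Put $\eta_l=\mathbb E(G_l-N_l)^2$ and $a_\kappa=\mathbb E[(G-N)\mathrm{He}_\kappa(N)]$. If $0\le s_l\le1/2$ for all $l$, then*

$$\sum_{|\kappa|\ge2}s^\kappa|a_\kappa|^2\le4s_*\sum_ls_l\eta_l,$$

*where $|\kappa|=\sum_l\kappa_l$.*

*Proof.* We may assume $s_*>0$. Put $p_l=s_l/(2s_*)\le1/2$, and let

$$\xi=\mathbf p^{1/2}N+(I-\mathbf p)^{1/2}N'$$

with $N'$ independent and standard Gaussian. Compare the law of $(G,\xi)$ with that of $(G,\ \mathbf p^{1/2}G+(I-\mathbf p)^{1/2}N')$. Conditioning on $G$ and using convexity, their relative entropy is at most

$$\sum_l\frac{p_l\eta_l}{2(1-p_l)}\le\sum_lp_l\eta_l.$$

Now condition on the second vector instead. Under the comparison law, the first vector is then Gaussian with mean $\mathbf p^{1/2}\xi$ and covariance $I-\mathbf p\preceq I$. The divergence from such a Gaussian is at least half the squared distance between the means. Since $\mathbf p^{1/2}\xi=\mathbb E[N|\xi]$, Mehler's formula gives

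$$\sum_\kappa p^\kappa|a_\kappa|^2=\mathbb E\big|\mathbb E[G-N|\xi]\big|^2\le2\sum_lp_l\eta_l=\frac1{s_*}\sum_ls_l\eta_l.$$

For $|\kappa|\ge2$ we have $s^\kappa=(2s_*)^{|\kappa|}p^\kappa\le4s_*^2p^\kappa$, and the claim follows. ∎
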